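# How Many Features Can a MAML Initialization Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-Agnostic Meta-Learning (MAML) trains an initialization through an inner adaptation loop, whereas non-adaptive learning (NAL) minimizes the average task loss. In a standard linear regression model, the inner loop helps substantially only if the tasks differ in hardness and the hard tasks are clustered. We determine the value of the inner loop in a nonlinear model, where the answer is different. Each task is a sparse sum of teacher neurons, or features, from an orthonormal dictionary in $\mathbb R^d$, and the activation has information exponent $s\ge3$. We prove that a MAML initialization with $M$ neurons makes on the order of $M(m/d)^{e_k}$ unit-strength features learnable in $k$ inner steps of batch size $m$, where $e_k=\sum_{j=1}^k(s-1)^{-j}$. No initialization of a network of any depth with $M$ first-layer neurons does better under first-order fine-tuning on fresh batches. NAL and multi-head pretraining retain exactly $M$ features, and the same fine-tuning budget recovers none of the others. Consequently, a few steps from MAML's initialization can succeed with $d^{1+o(1)}$ samples where these methods need $d^{s-1-o(1)}$, on tasks that are equally hard and mutually orthogonal. Finally, we show that gradient flow on the one-step population MAML objective finds such an initialization from a random start.

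## 1 Introduction

A pretrained model is usually meant to serve more tasks than it can solve at once, and is fine-tuned for each of them. MAML (Finn et al., 2017) anticipates this by optimizing the loss after a few task-specific gradient steps. Its inner loop is expensive, and cheaper methods often perform as well. One can adapt only the last layer, as in ANIL (Raghu et al., 2020), or drop the inner loop altogether (Tian et al., 2020). It is therefore important to know what training through adaptation can provide that these methods cannot.

Collins, Mokhtari and Shakkottai (2020) addressed this question by comparing the minimizers of the MAML and NAL objectives. In their linear regression model, a large gain requires a discrepancy in task hardness, together with a geography in which the hard tasks are close to each other and far from the easy ones. They gave evidence of similar behavior in two-layer networks, but the size of the gain in networks was left open.

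We answer the question for networks whose features are hard to find by gradient descent. If the activation has information exponent $s$, a neuron whose overlap with a feature is $q$ is pulled toward it with a force of order $q^{s-1}$. A small overlap is thus nearly useless for prediction, and NAL spends each neuron on a single feature. The same small overlap can be enough for adaptation, because the inner loop amplifies it. MAML can therefore place many features in *superposition* in one neuron and let the task select among them.

Our main result quantifies this effect. With $k$ steps of batch size $m$, a feature of strength $\rho$ occupies a fraction of order
$$\pi=\Big(\frac{d}{m\rho}\Big)^{e_k},\qquad e_k=\frac1{s-1}+\dots+\frac1{(s-1)^k},$$
of one neuron. Informally, we prove the following.

**(I) Capacity.** MAML's optimal risk is the value of a knapsack problem with these prices and a budget of order $M$. No depth, initialization or step-size rule improves the budget by more than a constant factor.

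**(II) Separation.** NAL and multi-head pretraining pay one full neuron per feature, which is the case $k=0$ of the same formula. This causes a gap in sample complexity that is polynomial in $d$, with a degree that grows with $s$.

**(III) Training.** For single-feature tasks, gradient flow on the one-step population MAML objective reaches a global minimizer whose capacity is optimal up to a logarithmic factor.

**Summary.** When there are more hard features than neurons, the inner loop multiplies the number of features that a network can serve. This gain requires no hardness discrepancy, no clustering of tasks and no shared representation.

### 1.1 Related work

Most explanations of MAML assume a shared representation. Saunshi et al. (2020) and Collins et al. (2022) show that gradient-based meta-learning recovers one in linear networks, and Collins et al. (2024) show that multi-head training recovers one in ReLU networks. The closest separation to ours is due to Chua et al. (2021). They show, in linear and nonlinear examples, that an objective which accounts for fine-tuning can beat a frozen-representation objective. Their tasks have representations close to a common one, and they assume an oracle for meta-training. Our tasks may have orthogonal representations, and we obtain matching bounds on how many of them one initialization can serve.

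The role of the information exponent was identified by Ben Arous et al. (2021). Dandi et al. (2023) and Arnaboldi et al. (2024) study large-batch steps from a random start. The amplification of a given overlap is known from tensor power iteration (Richard and Montanari, 2014). Jones-McCormick et al. (2025) show that an overlap $d^{-\zeta}$ lets online SGD learn one feature from about $d^{1+2\zeta(s-2)}$ samples, which corresponds to the limit $k\to\infty$ of our price. These works do not ask which overlaps a pretraining objective produces. Our lower bound for general learners is in the spirit of Celentano et al. (2020), who treat sample sizes proportional to $d$.

Additive teachers of the kind we use are studied by Oko et al. (2024) and Ren et al. (2025). The race between neurons in our training analysis resembles the greedy selection found by the latter. We borrow the word superposition from Elhage et al. (2022), where a network reads out the superposed features in its forward pass. Here they become usable only after a gradient step.

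## 2 Problem Setup: Adapting to Hard Features

Inputs are $x\sim\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the input law, and $P_V$ for the orthogonal projection onto $V$. For a unit vector $w$, let $\sigma_w(x)=\sigma(\langle w,x\rangle)$.

The activation $\sigma$ is $C^2$, the functions $\sigma,\sigma',\sigma''$ are bounded, and $\|\sigma_w\|=1$. Its coefficients $\hat\sigma_n$ in the orthonormal Hermite basis vanish for $n<s$, and $\hat\sigma_s\neq0$. We assume $s\ge3$. Such activations exist for every $s$, and they can be taken even when $s$ is even. Put $\xi(q)=\sum_n\hat\sigma_n^2q^n$. Then $\xi\in C^2[-1,1]$, and for unit vectors with $\langle w,\theta\rangle=q$,
$$\mathbb E[\sigma_w\sigma_\theta]=\xi(q),\qquad \mathbb E[\sigma'(\langle w,x\rangle)\sigma'(\langle\theta,x\rangle)]=\xi'(q).\tag{1}$$
Moreover $|\xi'(q)|\le\xi'(1)|q|^{s-1}$, and $\xi'(q)\ge s\hat\sigma_s^2q^{s-1}$ for $q\ge0$.

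**Tasks.** Fix orthonormal features $\theta_1,\dots,\theta_N$, with $N<d$, and strengths $\rho_l\in(0,1]$. A task is a nonempty set $S\subseteq[N]$ with $|S|\le K$. Its labels are
$$y=f_S(x)+\mathcal N(0,\nu^2),\qquad f_S=\sum_{l\in S}\sqrt{\rho_l}\,\sigma_{\theta_l},$$
where the noise is independent and $\nu>0$. The curvature of the loss around $\theta_l$ is proportional to $\rho_l$, so weaker features are harder in the sense of Collins et al. (2020).

The environment is an arbitrary distribution over tasks, with $p_l=\mathbb P(l\in S)>0$. Let $\lambda_l=p_l\rho_l$ and $\Lambda=\sum_l\lambda_l$. A procedure that outputs $\hat h$ after adapting to $S$ has excess risk $\mathcal E=\mathbb E\|\hat h-f_S\|^2$, averaged over the task and the data. The zero predictor has excess risk $\Lambda$.

**MAML.** The model is a two-layer network of width $M\le N$,
$$h=\sum_{j=1}^Ma_j\sigma_{w_j},\qquad |w_j|=1,\qquad \sum_j|a_j|\le2K.\tag{2}$$
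The inner loop trains the two layers in turn, as is common in analyses of feature learning (Damian et al., 2022). It sets $a_j=1/(M\sqrt m)$ and takes $k$ steps of spherical SGD on the squared loss, each on a fresh batch of $m\ge2$ samples:
$$w_j\leftarrow\frac{w_j+\alpha\hat g_j}{|w_j+\alpha\hat g_j|},\qquad 
\hat g_j=\frac{I-w_jw_j^\top}{m}\sum_{i=1}^m\big(y_i-h(x_i)\big)\sigma'(\langle w_j,x_i\rangle)\,x_i.\tag{3}$$
It then fits $a$ by least squares, under the constraint in (2), on one more batch. MAML minimizes the resulting excess risk over the initialization $W=(w_1,\dots,w_M)$. We denote the infimum by $\mathcal E_{\rm MAML}$.

**NAL and MTL.** These methods may use any family of predictors $\psi(W^\top x)$, with $W\in\mathbb R^{d\times M}$, that contains the networks (2). NAL minimizes $\mathbb E_S\|\psi(W^\top\cdot)-f_S\|^2$ over $W$ and $\psi$. Multi-head training (MTL) minimizes $\mathbb E_S\inf_\psi\|\psi(W^\top\cdot)-f_S\|^2$ over $W$. The latter is also the population ANIL objective when the head is adapted to convergence.

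Our lower bounds hold for a much larger class of fine-tuning procedures than (3).

**Definition 1.** A *$k$-step first-order learner* starts from a subspace $V_0$ of dimension at most $M$, which may depend on the environment but not on the task. At step $t$ it chooses measurable functions $h,\phi_1,\dots,\phi_M$ on $V_{t-1}$, using the past and any knowledge of the task. It then draws a fresh batch and, with $z_i=P_{V_{t-1}}x_i$, sets
$$V_t=V_{t-1}+\operatorname{span}\Big\{\sum_{i=1}^m\big(y_i-h(z_i)\big)\phi_j(z_i)\,x_i:\ j\in[M]\Big\}.$$
It outputs any predictor that depends on $x$ only through $P_{V_k}x$.

This covers SGD on the squared loss for any network $\psi(W^\top x)$, whatever the size and depth of $\psi$: the functions $\phi_j$ are the partial derivatives of $\psi$, and the columns of $W$ remain in $V_t$. All layers may be trained at once, with momentum, weight decay, normalization of neurons, or data-dependent step sizes for each neuron.

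## 3 The Capacity of an Initialization

Let $e_0=0$ and $e_k=\sum_{j=1}^k(s-1)^{-j}$. Define the prices and the knapsack value
$$\pi_l=\min\Big\{1,\Big(\frac d{m\rho_l}\Big)^{e_k}\Big\},\qquad 
\Phi_k(B)=\min\Big\{\sum_{l\notin\mathcal A}\lambda_l:\ \mathcal A\subseteq[N],\ \sum_{l\in\mathcal A}\pi_l\le B\Big\}.$$
In particular, $\Phi_0(M)$ is the sum of all but the $M$ largest $\lambda_l$.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\sigma,\nu,K,k,\varepsilon)$ such that the following holds in every environment, provided that*
$$CM\log m\le d\,\min\{1,(d/m)^{e_k}\}.\tag{4}$$

*(a) Every $k$-step first-order learner has $\mathcal E\ge(1-\varepsilon)\,\Phi_k(CM)$.*

*(b) If $m\rho_l\ge Cd$ for all $l$ and $\alpha=\sqrt{m/d}$, then*
$$\mathcal E_{\rm MAML}\le\Phi_k(M/C)+\Big(\varepsilon+\frac{K-1}M\Big)\Lambda+C\sqrt{\frac{\log(2M)}m}.$$

*(c) The first layer of any NAL minimizer has the same span as $M$ features with the largest values of $p_l^2\rho_l$. The same is true for MTL with the values $p_l\rho_l$. Every $k$-step first-order learner started from either span has $\mathcal E\ge(1-\varepsilon)\,\Phi_0(M)$.*

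For $m\ge d$, condition (4) says that $M(m/d)^{e_k}\lesssim d/\log m$. Since the dictionary has fewer than $d$ elements, this covers the whole relevant range for unit-strength features, up to a logarithm. Proofs for this section are in Appendix A.

**Interpretation: MAML shares neurons among features.** The initialization behind (b) assigns features to neurons at random and gives feature $l$ a squared overlap of order $\pi_l$ with its neuron. The term $(K-1)/M$ accounts for two features of one task being assigned to the same neuron. Part (a) shows that no other encoding is substantially better. The exponent $e_k$ converges geometrically to $1/(s-2)$, so the first few inner steps provide most of the attainable exponent.

### 3.1 Task hardness

The gain is large even when all features are equally hard.

**Corollary 1.** *Let $\rho_l=1$ for all $l$, and let all $p_l$ be equal. Fix $k\ge 1$ and $\varepsilon\in(0,1)$. There are constants $c,C>0$ such that, if $M\ge C(K-1)$ and $CM\le N\le cd/\log d$, then:*

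1. *For $m=\lceil Cd(N/M)^{1/e_k}\rceil$ and $\alpha=\sqrt{m/d}$, we have $\mathcal E_{\rm MAML}\le\varepsilon\Lambda$.*
2. *For $m\le cd(N/M)^{1/e_k}$, every $k$-step first-order learner has $\mathcal E\ge(1-\varepsilon)\Lambda$.*
3. *For $m\le cd\big(d/(M\log d)\big)^{1/e_k}$, every $k$-step first-order learner started from a NAL or MTL minimizer has $\mathcal E\ge(1-\varepsilon)\Lambda$.*

In effect, MAML replaces the ambient dimension by the number of features. For example, take $s=4$, $k=1$ and $N=d^{o(1)}$. Then MAML needs $d^{1+o(1)}$ samples, whereas NAL and MTL need at least $d^{4-o(1)}$. For $K=1$ the tasks are rotations of one another and have orthogonal teachers. Thus neither of the conditions needed in the linear model is needed here.

One conclusion of the linear theory does carry over. Among equally frequent features, NAL keeps the easiest. In the construction for Theorem 1(b), and in the trained solution of Theorem 3 below, a harder feature receives a larger overlap.

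**Remark 1.** Additional steps do not remove the gap. Parts (a) and (c) of Theorem 1 hold with a constant independent of $k$ if the prices are replaced by $\bar\pi_l=\min\{1,(d/(km\rho_l))^{1/(s-2)}\}$ and (4) is replaced by $CkM\log m\le d\min\{1,(d/(km))^{1/(s-2)}\}$. In the setting of Corollary 1 with $k,M=d^{o(1)}$, NAL and MTL therefore need $km\ge d^{s-1-o(1)}$ samples in total.

### 3.2 Task geography

For one inner step and single-feature tasks, we can dispense with the dictionary. Let the target be $\sigma_\theta$, where $\theta$ has an arbitrary distribution on the unit sphere, and define
$$U(t)=\inf_{\dim V\le M}\mathbb P\big(|P_V\theta|^2\le t\big).$$

**Theorem 2.** *Let $\sigma$ be even, $k=K=1$, $\alpha=\sqrt{m/d}$ and $\pi=(d/m)^{1/(s-1)}$. For each $\varepsilon\in(0,1)$ there is a constant $C=C(\sigma,\nu,\varepsilon)$ such that, if $m\ge Cd$ and (4) holds, then*
$$(1-\varepsilon)\,U(\pi/C)\le\mathcal E_{\rm MAML}\le U(CM\pi)+\varepsilon+C\sqrt{\log(2M)/m}.$$
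*The lower bound holds for every one-step first-order learner.*

For fixed width, the two scales agree up to a constant. The task optima may be far apart, as long as most of them avoid a thin neighborhood of some subspace $V^\perp$.

For instance, consider any $T$ teachers, in any position. Let $v=T^{-1/2}\sum_iZ_i\theta_i$ with independent standard normal $Z_i$. Then $\mathbb E|v|^2=1$, and each $\langle v,\theta_i\rangle$ is Gaussian with variance at least $1/T$. Splitting on the event $|v|^2>(tT)^{-1/3}$ gives $U(t)\le2(tT)^{1/3}$. So, within the range (4), a single neuron serves any $T$ teachers with $m=O(dT^{s-1})$. By Corollary 1, orthogonal teachers are the worst case up to constants.

## 4 Meta-Training from Random Initialization

We next show that meta-training finds superposition. Let $\sigma$ be even and $k=K=1$. As in the network analysis of Collins et al. (2020), we take an exact inner gradient ($m=\infty$). With $q_{jl}=\langle w_j,\theta_l\rangle$, the MAML objective is
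$$F(W)=\sum_lp_l\min_{\sum_j|a_j|\le2}\Big\|\sqrt{\rho_l}\,\sigma_{\theta_l}-\sum_ja_j\sigma_{w_{jl}}\Big\|^2,$$
where $w_{jl}$ is the unit vector in the direction of $w_j+\alpha\sqrt{\rho_l}\,\xi'(q_{jl})(\theta_l-q_{jl}w_j)$.

For large $\alpha$, the equation $\alpha\sqrt{\rho_l}\,\gamma\,\xi'(\gamma)=1$ has a unique solution $\gamma_l\in(0,1)$, and $\gamma_l\asymp(\alpha^2\rho_l)^{-1/(2s)}$. A neuron with overlap $\pm\gamma_l$ is sent exactly to $\pm\theta_l$ by the inner step.

**Theorem 3.** *Fix $M$, $N$, $(p_l,\rho_l)_{l\le N}$ and $\delta\in(0,1)$. Fix $\alpha$ large enough that*
$$\Big(\frac{24N}M+\log_2\frac M\delta\Big)\max_l\gamma_l^2\le\frac1{2\log(eM)}.\tag{5}$$
*Run spherical gradient flow on $F$ from independent uniform neurons. As $d\to\infty$, with probability at least $1-\delta-o(1)$, the flow exists for all time and converges to some $W^\infty$ with $F(W^\infty)=0$. Each $\theta_l$ has overlap $\pm\gamma_l$ with one neuron of $W^\infty$, and overlap at most $d^{-1/3}$ in absolute value with the others.*

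*Moreover, the inner loop started at $W^\infty$ with the same $\alpha$ and a finite batch size $m$ has*
$$\mathcal E\le C\,\frac dm\sum_lp_l\gamma_l^{-2(s-1)}+C\sqrt{\frac{\log(2M)}m},\qquad C=C(\sigma,\nu).$$

**Interpretation: training attains the capacity.** Let $\rho_l=1$ and $N\ge M\log_2(M/\delta)$. Then (5) permits $\gamma_l^2\asymp M/(N\log(eM))$, and $W^\infty$ adapts with $m\asymp d\,(N\log(eM)/M)^{s-1}$. This matches the lower bound of Corollary 1 up to logarithmic factors in $M$. The proof, in Appendix B, shows that the features are acquired one at a time, over a period of order $d^{s-1}$. A task stops pulling on its neuron once the inner step solves it, which leaves the rest of that neuron available to other tasks.

## 5 Discussion

For hard features, training through adaptation changes the cost of a feature from one neuron to a fraction $(d/(m\rho))^{e_k}$ of a neuron, and this cost is optimal for first-order fine-tuning. The effect matters when features outnumber neurons. If $M\ge N$, multi-head training can store every feature and only the head needs to be adapted. This is consistent with ANIL matching MAML on benchmarks whose features fit in the network.

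The results have several limits. They concern Gaussian inputs and $s\ge3$, so they do not cover ReLU teachers, for which a feature missed in pretraining can be learned from about $d$ samples (Boursier and Flammarion, 2026). Definition 1 excludes coordinatewise optimizers. It also excludes the reuse of a batch, which can lower the effective exponent of some activations (Dandi et al., 2024). Finally, Theorem 3 treats exact inner gradients and single-feature tasks, with $M$ and $N$ fixed as $d$ grows. We have not analyzed meta-training with several inner steps or with finite data.

## Appendix A: Proofs for Section 3

Constants may depend on $\sigma$, $\nu$ and $K$, and may change from line to line. We repeatedly use the identity
$$(s-1)e_j=1+e_{j-1}.\tag{6}$$

### A.1 Lemmas for the lower bounds

**Lemma 1.** *Let $f=\sum_lb_l\sigma_{\theta_l}$ with orthonormal $\theta_l$. If $h$ depends on $x$ only through $P_Vx$, then*
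$$\|f-h\|^2\ge\sum_lb_l^2\big(1-|P_V\theta_l|^{2(s-1)}\big).$$

*Proof.* We have $\|f-h\|^2\ge\sum_lb_l^2-\|\mathbb E[f\mid P_Vx]\|^2$. Let $G_{ll'}=\langle P_V\theta_l,P_V\theta_{l'}\rangle$. Applying (1) to two inputs that are conditionally independent given $P_Vx$ gives
$$\|\mathbb E[f\mid P_Vx]\|^2=\sum_{n\ge s}\hat\sigma_n^2\,b^\top G^{\circ n}b,$$
where $\circ$ denotes the entrywise product. Since $0\preceq G\preceq I$, the Schur product theorem gives $G^{\circ n}\preceq G^{\circ(n-1)}\circ I\preceq\operatorname{diag}(G_{ll}^{s-1})$. Finally, $\sum_n\hat\sigma_n^2=1$. ∎

The next lemma is what allows arbitrary functions $\phi_j$ in Definition 1.

**Lemma 2.** *Let $(u_i,r_i)$, $i\in[m]$, be independent pairs with $u_i\sim\mathcal N(0,1)$, $\mathbb Er_i^2=1$ and $\mathbb Er_i^8\le L$. Put $\mu_i=\mathbb E[u_ir_i]$. Fix a subspace $\Psi\subseteq\mathbb R^m$ of dimension at most $M$, and let $\mathcal R=\{(r_i\phi_i)_i:\phi\in\Psi\}$. Then*
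$$\mathbb E|P_{\mathcal R}u|^2\le C_L\Big(\sum_i\mu_i^2+M\log m\Big).$$

*Proof.* We have $|P_{\mathcal R}u|^2=\sup_{\phi\in\Psi}\sum_iZ_i(\phi_i)$, where $Z_i(t)=2u_ir_it-r_i^2t^2\le u_i^2$. Divide $\mathbb R$ into closed cells: $6m$ intervals of length $1/m$ covering $[-3,3]$, and two rays. For each $i$ and each cell $I$ we define a variable $X$ with $\sup_IZ_i\le X\le2u_i^2$.

If $I$ is a ray, take $X=2u_i^2-\frac92r_i^2$. This is valid because $2urt\le2u^2+r^2t^2/2$. Here $\mathbb EX=-\frac52$ and $\|X\|_{L^4}\le C_L$.

If $I$ is bounded, take $X=\sup_IZ_i$ and fix $t\in I$. Since $|X-Z_i(t)|\le(2|u_ir_i|+6r_i^2)/m$,
$$\mathbb EX\le2\mu_it-t^2+\frac8m\le2\mu_i^2-\frac{t^2}2+\frac8m,\qquad\|X\|_{L^4}^2\le C_L(t^2+m^{-2}).$$

Now use $e^a\le1+a+\frac12a^2e^{\max(a,0)}$ and Cauchy–Schwarz. For a sufficiently small $\eta=\eta(L)\le1/16$, we get in both cases
$$\mathbb Ee^{\eta X}\le1+\eta\,\mathbb EX+\eta^2\|X\|_{L^4}^2\le\exp\big(\eta(2\mu_i^2+9/m)\big).$$

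Consider the hyperplanes of $\Psi$ on which some coordinate equals a cell endpoint, ignoring coordinates that vanish on $\Psi$. There are at most $m(6m+1)$ of them, so they cut $\Psi$ into at most $(8m^2)^M$ regions. On the closure of a region, each coordinate stays in one cell. Summing over regions and using independence,
$$\mathbb Ee^{\eta|P_{\mathcal R}u|^2}\le(8m^2)^M\exp\Big(\eta\Big(2\sum_i\mu_i^2+9\Big)\Big).$$
Jensen's inequality completes the proof. ∎

**Lemma 3.** *Fix a task $S$, a feature $l\in S$ and a $k$-step first-order learner. Let $V_t^+=V_t+\operatorname{span}\{\theta_i:i\in S\setminus\{l\}\}$ and $\omega_t=|P_{V_t^+}\theta_l|^2$. For each $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$ such that $\mathbb E\omega_k\le\varepsilon$ under either of the following conditions:*

*(i) $\omega_0+M\log(m)/d\le\eta\pi_l$, where $\eta$ may depend on $k$;*

*(ii) $\omega_0+kM\log(m)/d\le\eta\bar\pi_l$, where $\eta$ does not depend on $k$.*

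*Proof.* For small $\eta$, either condition ensures that $M\le d/16$ and $\dim V_t^+\le d/2-1$ for $t\le k$. We first show that
$$\mathbb E[\omega_{t+1}\mid\text{past}]\le\omega_t+C\,\frac{m\rho_l}d\,\omega_t^{s-1}+C\,\frac{M\log m}d.\tag{7}$$

Condition on the past, and assume $\omega_t<1$, since otherwise (7) is trivial. Let $\theta^\perp$ be the unit vector along $\theta_l-P_{V_t^+}\theta_l$. Split each new input into three independent parts: $z_i=P_{V_t^+}x_i$, the coordinate $u_i=\langle\theta^\perp,x_i\rangle$, and the remaining $d'\ge d/2$ coordinates. The last parts form the rows of a Gaussian matrix $\Xi$.

The functions $h$ and $\phi_j$ can be viewed as functions of $z_i$. The residuals $r_i=y_i-h(z_i)$ depend only on $z_i$, $u_i$ and the label noise. Let $\mathcal R\subseteq\mathbb R^m$ be spanned by the vectors $(r_i\phi_j(z_i))_i$, and let the columns of $Q$ be an orthonormal basis of $\mathcal R$. The orthogonal complement of $V_t^+$ in $V_{t+1}^+$ is $\{\langle u,v\rangle\theta^\perp+\Xi^\top v:v\in\mathcal R\}$. Hence
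$$\omega_{t+1}-\omega_t\le\sup_{v\in\mathcal R\setminus\{0\}}\frac{\langle u,v\rangle^2}{|\Xi^\top v|^2}\le\frac{|P_{\mathcal R}u|^2}{s_{\min}(\Xi^\top Q)^2}.$$

Given $(z,u,y)$, the matrix $\Xi^\top Q$ is standard Gaussian, with $d'$ rows and at most $M$ columns. Its least singular value $s_{\min}$ is below $\sqrt{d'}-\sqrt M-a$ with probability at most $e^{-a^2/2}$ (Davidson and Szarek, 2001). Taking $a=\sqrt d/10$, the expected increment is at most $8\,\mathbb E|P_{\mathcal R}u|^2/d+e^{-d/200}$.

Now condition on $z$. The variable $r_i-\mathbb E[r_i\mid z]$ is a bounded variable plus independent Gaussian noise. It follows that $\mathbb E[r_i^2\mid z]\ge\nu^2$ and $\mathbb E[r_i^8\mid z]\le C\,\mathbb E[r_i^2\mid z]^4$. We may thus apply Lemma 2 after normalizing each $r_i$ and absorbing the factors into $\Psi$. The other features of the task are functions of $z_i$, so Gaussian integration by parts gives
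$$\mathbb E[u_ir_i\mid z]=\sqrt{\rho_l(1-\omega_t)}\ \mathbb E[\sigma'(\langle\theta_l,x_i\rangle)\mid z_i].$$
By (1), the second moment of this quantity is at most $\rho_l\xi'(\omega_t)\le C\rho_l\omega_t^{s-1}$. This proves (7).

Under (i), let $D=\max\{1,m\rho_l/d\}$, so that $\pi_l=D^{-e_k}$. With $C$ from (7), let $B=2k(1+2C)/\varepsilon$, take $\eta\le\varepsilon B^{-k}/2$, and put $\bar\omega_t=B^t\eta D^{-e_{k-t}}$. Then $\omega_0\le\bar\omega_0$. If $\omega_t\le\bar\omega_t$, then by (6) the right side of (7) is at most $(1+2C)\bar\omega_{t+1}/B$. Markov's inequality and a union bound give $\omega_k\le\bar\omega_k\le\varepsilon/2$ with probability at least $1-\varepsilon/2$.

Under (ii), stop the process when it first exceeds $\sqrt\eta\,\bar\pi_l$. Since $(km\rho_l/d)\bar\pi_l^{s-2}\le1$ and $s\ge3$, summing (7) bounds the expectation of the stopped process at time $k$ by $(1+2C)\eta\bar\pi_l$. Markov's inequality then gives $\mathbb E\omega_k\le(2+2C)\sqrt\eta$. ∎

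Adding the other features of a task to $V_0$ can increase the overlap with $\theta_l$. The next lemma shows that the total capacity nevertheless grows by a factor of at most $K$. Its first step is a discrete version of the leverage-score reweighting of Cohen et al. (2015).

**Lemma 4.** *Let $\dim V\le M$ and $\tau_1,\dots,\tau_N\in(0,1)$. There is a set $\mathcal A$ with $\sum_{l\in\mathcal A}\tau_l\le KM$ such that, for every $l\notin\mathcal A$ and every $I\subseteq[N]\setminus\{l\}$ with $|I|<K$,*
$$|P_{V+\operatorname{span}\{\theta_i:i\in I\}}\,\theta_l|^2\le\tau_l.$$

*Proof.* Let the columns of $W\in\mathbb R^{d\times M}$ span $V$, and put $v_i=W^\top\theta_i$. We claim that every $R\subseteq[N]$ has a subset $H$ with
$$\sum_{i\in H}\tau_i\le M,\qquad v_lv_l^\top\preceq\tau_l\sum_{i\in H\cup\{l\}}v_iv_i^\top\quad\text{for all }l\in R\setminus H.\tag{8}$$

For $\eta>0$, let $G_H=\eta I_M+\sum_{i\in H}v_iv_i^\top$, and choose $H\subseteq R$ to maximize $\det(G_H)\prod_{i\in H}(1-\tau_i)$. For $i\in H$ we have $\det G_{H\setminus\{i\}}=(1-v_i^\top G_H^{-1}v_i)\det G_H$. Comparing $H$ with $H\setminus\{i\}$ gives $\tau_i\le v_i^\top G_H^{-1}v_i$, and these upper bounds sum to at most $M$. Comparing $H$ with $H\cup\{l\}$ gives $v_l^\top G_{H\cup\{l\}}^{-1}v_l\le\tau_l$, that is, $v_lv_l^\top\preceq\tau_lG_{H\cup\{l\}}$. Letting $\eta\to0$ along a sequence on which $H$ is constant proves (8).

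Apply the claim $K$ times, each time to the indices not yet chosen. This gives disjoint sets $H_1,\dots,H_K$; let $\mathcal A$ be their union. Given $l$ and $I$, some $H_j$ is disjoint from $I$. Let $P$ project onto the orthogonal complement of $\{\theta_i:i\in I\}$. By (8) and Bessel's inequality, every $c\in\mathbb R^M$ satisfies
$$\langle\theta_l,PWc\rangle^2=\langle v_l,c\rangle^2\le\tau_l\sum_{i\notin I}\langle v_i,c\rangle^2\le\tau_l|PWc|^2.$$
The space in the statement is the orthogonal sum of $PV$ and $\operatorname{span}\{\theta_i:i\in I\}$, so the lemma follows. ∎

### A.2 Proof of Theorem 1(a), Theorem 1(c) and Remark 1

For (a), take $\eta$ from Lemma 3(i), and apply Lemma 4 to $V_0$ with $\tau_l=\eta\pi_l/2$. The resulting set satisfies $\sum_{l\in\mathcal A}\pi_l\le2KM/\eta$. If $C\ge2K/\eta$, then (4) shows that condition (i) holds for every task $S$ and every $l\in S\setminus\mathcal A$. Since $V_k\subseteq V_k^+$, Lemmas 1 and 3 give
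$$\mathcal E\ge(1-\varepsilon)\,\mathbb E_S\sum_{l\in S\setminus\mathcal A}\rho_l=(1-\varepsilon)\sum_{l\notin\mathcal A}\lambda_l\ge(1-\varepsilon)\Phi_k(CM).$$

For (c), let $V$ be the span of the first layer, and put $t_l=|P_V\theta_l|^2$. Then $t_l\in[0,1]$ and $\sum_lt_l\le M$. By Lemma 1, the MTL objective is at least
$$\Lambda-\sum_l\lambda_lt_l^{s-1}\ \ge\ \Lambda-\sum_l\lambda_lt_l\ \ge\ \Phi_0(M).$$
A network whose neurons are $M$ features with the largest $\lambda_l$ attains $\Phi_0(M)$. At a minimizer both inequalities are therefore equalities. The first forces $t_l\in\{0,1\}$ for all $l$. The second then forces $t_l=1$ for exactly $M$ features with the largest $\lambda_l$, and these span $V$.

Up to an additive constant, the NAL objective is $\|h-\sum_lp_l\sqrt{\rho_l}\,\sigma_{\theta_l}\|^2$. The same argument applies with weights $p_l^2\rho_l$. The optimal head is feasible because $\sum_lp_l\le K$.

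In both cases $\omega_0=0$ for each of the other $N-M$ features, in every task that contains it. Lemmas 1 and 3 give the risk bound. Remark 1 follows by using Lemma 3(ii) in place of Lemma 3(i). ∎

### A.3 Proof of Theorem 1(b)

Consider one neuron $w$, with overlaps $q_i=\langle w,\theta_i\rangle$. By Gaussian integration by parts and (1), its update direction in (3) is
$$\hat g=\sum_{i\in S}\sqrt{\rho_i}\,\xi'(q_i)(\theta_i-q_iw)+\Delta,\qquad \mathbb E[\langle\Delta,v\rangle^2\mid\text{past}]\le C/m\quad\text{for }|v|=1.\tag{9}$$
Here $\Delta$ contains the sampling error and the contribution of $h$, which is small because $|h|\le C/\sqrt m$.

We also need a bound for the final least-squares fit. Up to an additive constant, the empirical loss is a quadratic in $a$ whose $M^2+M$ coefficients are averages of $m$ independent sub-Gaussian variables. Their largest deviation has expectation at most $C\sqrt{\log(2M)/m}$. Since $\sum_j|a_j|\le2K$,
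$$\mathbb E[\text{risk of the fitted head}]\le\mathbb E[\text{risk of the best feasible head}]+C\sqrt{\log(2M)/m}.\tag{10}$$

**Lemma 5.** *For each $k\ge1$ and $\varepsilon\in(0,1)$ there are constants $A,C\ge1$ with the following property. Suppose that $\alpha=\sqrt{m/d}$, $\alpha^{e_k}\le\sqrt d$, $l\in S$ and $m\rho_l\ge Cd$. If a neuron starts with $q_l=A\sqrt{\pi_l}$ and $q_i=0$ for $i\in S\setminus\{l\}$, then after $k$ steps $\mathbb E\|\sigma_w-\sigma_{\theta_l}\|^2\le\varepsilon$. For $k=1$, the condition on $q_l$ can be relaxed to $A\sqrt{\pi_l}\le q_l\le1/A$.*

*Proof.* By (9) and Markov's inequality, there is $L=L(k,\varepsilon)$ such that, with probability at least $1-\varepsilon/8$, all $k$ steps satisfy
$$|\alpha\Delta|\le L,\qquad|\langle\alpha\Delta,\theta_i\rangle|\le L/\sqrt d\quad(i\in S).$$
We work on this event. Put $\beta=\alpha\sqrt{\rho_l}$, so that $\sqrt{\pi_l}=\beta^{-e_k}\ge\alpha^{-e_k}\ge d^{-1/2}$. Below, $o(\cdot)$ refers to $\beta\to\infty$ with $A$ fixed. The unnormalized update is
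$$v=w+\Gamma(\theta_l-q_lw)+\zeta+\alpha\Delta,$$
where $\Gamma=\beta\xi'(q_l)$ and $\zeta=\sum_{i\in S\setminus\{l\}}\alpha\sqrt{\rho_i}\,\xi'(q_i)(\theta_i-q_iw)$. Since $v-w$ is orthogonal to $w$, we have $|v|\ge1$.

We show by induction that after $t\le k-1$ steps,
$$c_tA\beta^{-e_{k-t}}\le q_l\le C_t\beta^{-e_{k-t}},\qquad|q_i|\le C_t\alpha^{-e_{k-t+1}}\quad(i\in S\setminus\{l\}),\tag{11}$$
where $c_t>0$ does not depend on $A$. This holds for $t=0$. Given (11), identity (6) yields
$$|\zeta|=O(\alpha^{-e_{k-t}}),\qquad\langle\zeta,\theta_l\rangle=o(q_l),\qquad c_t'A\beta^{-e_{k-t-1}}\le\Gamma\le C_t'\beta^{-e_{k-t-1}},$$
with $c_t'$ independent of $A$.

If $t\le k-2$, then $\Gamma=o(1)$, so $|v|\le L+2$. Also, $q_l$ and $L/\sqrt d$ are $o(\Gamma)$. Hence $\langle v,\theta_l\rangle=(1+o(1))\Gamma$, and $|\langle v,\theta_i\rangle|=O(\alpha^{-e_{k-t}})$ for $i\in S\setminus\{l\}$. This is (11) for $t+1$.

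In the last step we have $\Gamma\ge c_{k-1}'A$, and for large $\beta$ also $q_l\le1/A$ and $|\zeta|\le1$. These three facts hold under the relaxed condition for $k=1$ as well. They give
$$|v/\Gamma-\theta_l|\le q_l+(L+2)/\Gamma\le C'/A,$$
with $C'$ independent of $A$. Since $\sigma$ is Lipschitz, choosing first $A$ and then $\beta$ large makes $\|\sigma_w-\sigma_{\theta_l}\|^2\le\varepsilon/2$ for the final neuron. Outside the event this quantity is at most $4$. ∎

We now construct the initialization. Apply Lemma 5 with a small $\varepsilon'$; its condition $\alpha^{e_k}\le\sqrt d$ follows from (4). Let $\mathcal A$ attain $\Phi_k(M/C)$. For large $C$ we have $A^2\pi_l\le\varepsilon'$ for all $l$, and $A^2\sum_{l\in\mathcal A}\pi_l\le\varepsilon'M$.

Assign each $l\in\mathcal A$ to an independent uniform neuron $j(l)$, and define the load $L_j=A^2\sum_{l:j(l)=j}\pi_l$. Let $\theta_0$ be a unit vector orthogonal to the dictionary. Set
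$$w_j=A\sum_{l:j(l)=j}\sqrt{\pi_l}\,\theta_l+\sqrt{1-L_j}\,\theta_0$$
if $L_j\le1$, and $w_j=\theta_0$ otherwise.

For a task $S$, call $l\in S\cap\mathcal A$ *good* if $L_{j(l)}\le1$ and no other element of $S\cap\mathcal A$ is assigned to $j(l)$. Since $\mathbb EL_{j(l)}\le2\varepsilon'$, an element of $S\cap\mathcal A$ fails to be good with probability at most $2\varepsilon'+(K-1)/M$.

Consider the feasible head with $a_{j(l)}=\sqrt{\rho_l}$ for good $l$ and zeros elsewhere. Its error is the sum of the omitted features and of $\sum_{l\text{ good}}\sqrt{\rho_l}\,(\sigma_{\theta_l}-\sigma_{w_{j(l)}})$. By Lemma 5 and Cauchy–Schwarz, its expected squared error is at most
$$\sum_{l\in S\text{ not good}}\rho_l+\big(2\sqrt{K\varepsilon'}+K\varepsilon'\big)\sum_{l\in S}\rho_l.$$
Average over $S$ and over the assignment, apply (10), and choose $\varepsilon'$ so that $2\varepsilon'+2\sqrt{K\varepsilon'}+K\varepsilon'\le\varepsilon$. Some assignment does at least as well as the average, which proves (b). ∎

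### A.4 Proof of Corollary 1

All prices equal a common value $\pi$, so $\Phi_k(B)=\Lambda\max\{0,1-\lfloor B/\pi\rfloor/N\}$ and $\Phi_0(M)=\Lambda(1-M/N)$. Also $\Lambda\ge1$. Apply Theorem 1 with $\varepsilon/3$, and call its constant $C_1$. Choose $C$ large and then $c$ small. In all three cases $\log m=O(\log d)$, and (4) holds.

In case 1, $N\pi\le M/C_1$, so $\Phi_k(M/C_1)=0$. The remaining terms of Theorem 1(b) total at most $\varepsilon\Lambda$. In case 2, $C_1M/\pi\le\varepsilon N/2$, and we apply Theorem 1(a). In case 3, $M\le\varepsilon N/2$, and we apply Theorem 1(c). ∎

### A.5 Proof of Theorem 2

Lemmas 1, 3 and 5 concern a single task and do not use the rest of the dictionary. The lower bound follows by applying Lemmas 1 and 3 to every $\theta$ with $|P_{V_0}\theta|^2\le\pi/C$.

For the upper bound, let $V$ have dimension $M$ and attain $U(CM\pi)$ up to $\varepsilon/3$. Let $v_1,\dots,v_M$ be an orthonormal basis of $V$. Some unit vector $\theta_0\perp V$ has $\mathbb E\langle\theta_0,\theta\rangle^2\le1/(d-M)$. By (4), $|\langle\theta_0,\theta\rangle|\le\sqrt\pi$ except with probability $\varepsilon/3$.

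Take $A$ from Lemma 5 with accuracy $\varepsilon/3$, put $\kappa=1/(2A)$, and set $w_j=\kappa v_j+\sqrt{1-\kappa^2}\,\theta_0$. Suppose that $|P_V\theta|^2>CM\pi$ and $|\langle\theta_0,\theta\rangle|\le\sqrt\pi$. Then some $j$ has $|\langle v_j,\theta\rangle|>\sqrt{C\pi}$, and for large $C$,
$$A\sqrt\pi\le|\langle w_j,\theta\rangle|\le1/A.$$
The sign is irrelevant because $\sigma$ is even, so Lemma 5 applies to this neuron. For all other $\theta$, the zero head has risk $1$. The result follows from (10). ∎

## Appendix B: Proof of Theorem 3

In this appendix $\epsilon=d^{-1/2}$, and implicit constants may depend on all the fixed parameters of the theorem. We first reduce the flow to nearly decoupled scalar equations. We then describe their limit as a race between neurons, and show that the flow follows this race.

### B.1 The objective and the flow

Write $w_{jl}=A_l(q_{jl})w_j+B_l(q_{jl})\theta_l$. With $\beta_l=\alpha\sqrt{\rho_l}$ and $n_l(q)=\big(1+\beta_l^2\xi'(q)^2(1-q^2)\big)^{1/2}$,
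$$A_l(q)=\frac{1-\beta_lq\xi'(q)}{n_l(q)},\qquad B_l(q)=\frac{\beta_l\xi'(q)}{n_l(q)}.$$
The adapted overlap is $\chi_l(q)=qA_l(q)+B_l(q)$. Define $H_l(q)=\lambda_l\,\xi(\chi_l(q))^2$. This function is even and $C^2$ on $(-1,1)$, and it has three properties.

- Near zero, $H_l'(q)=\kappa_lq^{2s-1}(1+O(q^2))$ with $\kappa_l>0$. Indeed, $s\ge4$ because $\sigma$ is even, so $\chi_l$ is analytic with $\chi_l(q)=q+O(q^3)$.
- $H_l'>0$ on $(0,\gamma_l)$. On this interval $w_{jl}$ is parallel to $w_j+t\theta_l$, where $t=B_l/A_l$ increases with $q$. The cotangent of its angle with $\theta_l$ is $(q+t)/\sqrt{1-q^2}$, which has a positive derivative.
- $H_l(\gamma_l)=\lambda_l$ is a maximum, and $H_l''(\gamma_l)<0$. Indeed, $1-\chi_l^2=A_l^2(1-q^2)$, and $A_l$ has a simple zero at $\gamma_l$.

An *assignment* is a set $J$ of pairs $(j,l)$ in which each feature $l$ occurs at most once. Call the overlaps $q_{jl}$ with $(j,l)\in J$ *large*. Let $Y$ be the largest absolute value among the other overlaps $q_{jl}$ and the inner products $c_{jj'}=\langle w_j,w_{j'}\rangle$, $j\ne j'$. Define
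$$D=\max_{(j,l)\in J}\big||q_{jl}|-\gamma_l\big|,\qquad E=\begin{cases}Y^{2s-1}D&\text{if all features are assigned,}\\Y^{2s-1}(D+Y)&\text{otherwise,}\end{cases}$$
with $D=0$ if $J$ is empty. Call a pair $(j,l)$ *active* if it belongs to $J$ or if $l$ is unassigned.

Let $w_j^\perp$ be the component of $w_j$ orthogonal to the dictionary, and put
$$r_j=|w_j^\perp|,\qquad u_{jl}=q_{jl}/r_j,\qquad\tilde c_{jj'}=\langle w_j^\perp,w_{j'}^\perp\rangle/(r_jr_{j'}).$$
The *small variables* are the $\tilde c_{jj'}$ and the $u_{jl}$ with $(j,l)\notin J$. We have $c_{jj'}=r_jr_{j'}\tilde c_{jj'}+\sum_lq_{jl}q_{j'l}$, and each product in the sum has at most one large factor. So $Y$ is comparable to the largest absolute value of a small variable as long as all $r_j\ge1/2$.

**Lemma 6.** *Suppose that all $r_j\ge1/2$ and that $Y$ is sufficiently small. Then $F$ is $C^2$ near $W$, and the flow satisfies*
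$$\dot u_{jl}=\mathbf 1\{(j,l)\text{ active}\}\,\frac{H_l'(q_{jl})}{r_j}+O(E),\qquad\dot{\tilde c}_{jj'}=O(E),\tag{12}$$
$$\dot q_{jl}=H_l'(q_{jl})-q_{jl}\sum_{l':(j,l')\in J}q_{jl'}H_{l'}'(q_{jl'})+O(E)\qquad\text{for }(j,l)\in J.\tag{13}$$

*Proof.* Fix $l$. Let $v_j=\xi(\chi_l(q_{jl}))$ and $G_{jj'}=\xi(\langle w_{jl},w_{j'l}\rangle)$. For $j\neq j'$, writing $q=q_{jl}$ and $q'=q_{j'l}$,
$$\langle w_{jl},w_{j'l}\rangle=A_l(q)\big(A_l(q')c_{jj'}+B_l(q')q\big)+B_l(q)\chi_l(q').\tag{14}$$
We may assume that $q'$ is not large. Then (14) and its derivative in $q$ are $O(Y)$, so $G=I+O(Y^s)$. The unconstrained optimal head $\sqrt{\rho_l}\,G^{-1}v$ has $\ell_1$ norm at most $1+O(Y^s)$, so the constraint is inactive. Thus task $l$ contributes $\lambda_l(1-v^\top G^{-1}v)$ to $F$, and this is a $C^2$ function of the variables $(q,c)$.

If $l$ is unassigned, then $v^\top G^{-1}v-|v|^2$ has gradient $O(Y^{3s-1})$.

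If $(j,l)\in J$, the Schur complement formula gives $v^\top G^{-1}v=v_j^2+z^\top\Sigma^{-1}z$, where $z_{j'}=v_{j'}-G_{j'j}v_j$ for $j'\ne j$ and $\Sigma=I+O(Y^s)$. When $|q_{jl}|=\gamma_l$ we have $A_l=0$, $B_l=\pm1$ and $v_j=1$, so $z=0$ by (14). The derivative of $z$ in $q_{jl}$ is $O(Y^s)$, and its other derivatives are $O(Y^{s-1})$. Hence $z=O(Y^sD)$, and $z^\top\Sigma^{-1}z$ has gradient $O(Y^{2s-1}D)$.

Summing over tasks,
$$-\partial_{q_{jl}}F=\mathbf 1\{(j,l)\text{ active}\}H_l'(q_{jl})+O(E),\qquad\partial_{c_{jj'}}F=O(E).$$
The flow is
$$\dot w_j=-\sum_l(\partial_{q_{jl}}F)\,\theta_l-\sum_{j'\neq j}(\partial_{c_{jj'}}F)\,w_{j'}-\mu_jw_j,$$
where $\mu_j=\sum_{l:(j,l)\in J}q_{jl}H_l'(q_{jl})+O(E)$ keeps $|w_j|=1$. This gives (13). The variables $u$ and $\tilde c$ are invariant under rescaling of the neurons, so the term $\mu_jw_j$ does not affect them. This gives (12). ∎

The next lemma shows that a neuron can acquire a new feature without losing its earlier ones.

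**Lemma 7.** *Let $J$ satisfy $\sum_{l:(j,l)\in J}\gamma_l^2\le1/2$ for every $j$. Suppose that at time $t_0$ all large overlaps satisfy $\iota\le|q_{jl}|\le\gamma_l+o(1)$, where $\iota/\epsilon\to\infty$. Fix $L$. For large $d$, and for as long as the small variables stay below $L\epsilon$ in absolute value, all $r_j\ge1/2$ and*
$$D(t)\le Ce^{-c(t-t_1)}D(t_1)+O(\epsilon^{2s-1})\qquad(t\ge t_1),\tag{15}$$
*where $t_1=t_0+O(\iota^{-(2s-2)})$. If $D(t_0)=o(1)$, one can take $t_1=t_0$. If all features are assigned, the last term of (15) can be dropped.*

*Proof.* Since each $H_l$ is even, we may take the large overlaps to be positive. Put $g_l(q)=H_l'(q)/q$. Fix a small $\zeta>0$, and let $\gamma_l^+$ be the first point beyond $\gamma_l$ at which $g_l=-\zeta$. We choose $\zeta$ so that $H_l''<0$ on $[\gamma_l,\gamma_l^+]$ and $\sum_{l:(j,l)\in J}(\gamma_l^+)^2\le2/3$ for every $j$.

While all large overlaps lie in $(0,\gamma_l^+]$, we have $r_j\ge1/2$, $g_l\ge-\zeta$ and $E=O(\epsilon^{2s-1})$. If one of them equals $\gamma_l^+$, then (13) gives
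$$\dot q_{jl}\le q_{jl}\big(-\zeta+\tfrac23\zeta\big)+o(1)<0.$$
So no large overlap leaves through the upper endpoint.

Whenever $\iota\le u_{jl}\le\gamma_l/2$, equation (12) gives $\dot u_{jl}\ge cu_{jl}^{2s-1}$, because $E=o(\iota^{2s-1})$. So no large overlap reaches zero. Moreover, from some time $t_1=t_0+O(\iota^{-(2s-2)})$ onward we have $u_{jl}\ge\gamma_l/2$, and hence $q_{jl}\in[\gamma_l/4,\gamma_l^+]$. If $D(t_0)=o(1)$, this holds from $t_0$ onward.

On this interval, $H_l'(q)^2\asymp\lambda_l-H_l(q)\asymp(q-\gamma_l)^2$. Let $\mathcal L=\sum_{(j,l)\in J}(\lambda_l-H_l(q_{jl}))\asymp D^2$. By (13) and Cauchy–Schwarz for each neuron,
$$\dot{\mathcal L}\le-\frac13\sum_{(j,l)\in J}H_l'(q_{jl})^2+O(E\sqrt{\mathcal L})\le-c\mathcal L+O(E\sqrt{\mathcal L}).$$
This proves (15). If all features are assigned, then $E=o(\sqrt{\mathcal L})$, and the error is absorbed into $-c\mathcal L$. ∎

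### B.2 The limiting race

Let $Z_{jl}$ be independent standard normal variables. Start with $J=\emptyset$ and $U_{jl}(0)=Z_{jl}$. For each unassigned feature $l$, evolve
$$\frac{dU_{jl}}{d\tau}=\kappa_l\,\bar r_j^{\,2s-2}\,U_{jl}^{2s-1},\qquad\bar r_j^2=1-\sum_{l':(j,l')\in J}\gamma_{l'}^2.\tag{16}$$
When some $U_{jl}$ blows up, add $(j,l)$ to $J$ and freeze $U_{j'l}$ for $j'\ne j$. Put $r_0^2=1-1/(2\log(eM))\ge1/2$.

**Lemma 8.** *With probability at least $1-\delta$, the race assigns all features in finite time, no two blow-ups are simultaneous, and $\bar r_j\ge r_0$ throughout.*

*Proof.* Under (16), $U_{jl}^{-(2s-2)}$ decreases at rate $(2s-2)\kappa_l\bar r_j^{\,2s-2}$. So, as long as all $\bar r_j\in[r_0,1]$, blow-ups occur in finite time, and neuron $j$ can win feature $l$ only if
$$|Z_{jl}|\ge r_0\max_{j'}|Z_{j'l}|.\tag{17}$$
On the set $\{t:t^2\le4\log(eM)\}$, the density of $Z_{jl}/r_0$ is at most $e$ times the standard normal density. The variable falls outside this set with probability at most $1/(eM)$. Hence (17) has probability at most $e/M+1/(eM)\le4/M$, independently over $l$.

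A binomial variable exceeds $R$ with probability at most $2^{-R}$ when $R$ is at least six times its mean. Thus, with probability at least $1-\delta$, every neuron satisfies (17) for at most $24N/M+\log_2(M/\delta)$ features. On this event, (5) and induction over the blow-ups give $\bar r_j\ge r_0$ throughout.

To exclude ties, fix one of the finitely many possible sequences of earlier winners. The times of their blow-ups depend only on their own $Z$'s. The blow-up time of each remaining pair, continued at the current rates, is a strictly monotone function of its own $|Z_{jl}|$. Two such times therefore coincide with probability zero. ∎

### B.3 The flow follows the race

The variables $(u,\tilde c)$ obey a closed system of equations that does not depend on $d$. Their initial values, divided by $\epsilon$, converge jointly in law to Gaussian variables, with $u_{jl}(0)/\epsilon\to Z_{jl}$. By the Skorokhod representation theorem we may assume almost sure convergence. It suffices to fix a realization in the event of Lemma 8 and prove the conclusion for all large $d$. Constants may now depend on this realization.

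We prove the following by induction over the assignments $J$ reached by the race. There is a time $t_0=O(\epsilon^{-(2s-2)})$ at which $D=o(1)$, all $\tilde c_{jj'}=O(\epsilon)$, and each small $u_{jl}/\epsilon$ converges to the value of $U_{jl}$ at the moment when $J$ is reached. This holds at time zero for $J=\emptyset$. Assume it holds for $J$, and let $(j^*,l^*)$ be the next winner.

*Slow phase.* Fix a large $L$, and use the time variable $\tau=\epsilon^{2s-2}(t-t_0)$. While the small variables stay below $2L\epsilon$, Lemma 7 gives $D=o(1)$. Therefore $r_j=\bar r_j+o(1)$ and $E=o(\epsilon^{2s-1})$. By (12), the variables $u_{jl}/\epsilon$ with $l$ unassigned solve (16) up to an error $o(1)$. The other small variables, divided by $\epsilon$, have $\tau$-derivative $o(1)$. By Gronwall's inequality, the rescaled flow converges uniformly to the race until $|U_{j^*l^*}|=L$.

This holds for every fixed large $L$, and hence also for some $L=L_d\to\infty$ with $L_d\epsilon\to0$. We arrive at a time when $D=o(1)$ and $|u_{j^*l^*}|=(1+o(1))L_d\epsilon$. At that time the other rescaled overlaps converge to their values at the blow-up. These values are finite because there are no ties.

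*Fast phase.* Add $(j^*,l^*)$ to $J$. The remaining small variables are $O(\epsilon)$, so Lemma 7 applies with $\iota=L_d\epsilon/3$ and a fixed bound on the small variables. After a further time
$$O\big((L_d\epsilon)^{-(2s-2)}\big)+\log(1/\epsilon)=o\big(\epsilon^{-(2s-2)}\big),$$
we again have $D=o(1)$. By (12), the small variables move at speed $O(\epsilon^{2s-1})$ during this phase, so they change by $o(\epsilon)$. This shows that the bound required by Lemma 7 persists, and it completes the induction.

*Final phase.* Once all features are assigned, Lemma 7 shows that $D$ decays exponentially for as long as the small variables are $O(\epsilon)$. By (12), their total further movement is $O(\epsilon^{2s-1}\int D\,dt)=o(\epsilon)$. They therefore remain $O(\epsilon)$ forever, and in particular below $d^{-1/3}$. The speed of $W$ is $O(D)$, so $W$ converges to a limit $W^\infty$ with $D=0$. For each $(j,l)\in J$, the adapted neuron $w_{jl}$ then equals $\pm\theta_l$. Since $\sigma$ is even, $F(W^\infty)=0$.

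It remains to treat a finite batch. By (9), on task $l$ the unnormalized update of the neuron assigned to $l$ is $\pm\theta_l/\gamma_l+\alpha\Delta$, with $\mathbb E|\Delta|^2\le Cd/m$. After normalization, its distance from $\pm\theta_l$ is at most $2\alpha\gamma_l|\Delta|$. Giving this neuron the weight $\sqrt{\rho_l}$ yields an expected error of at most
$$C\rho_l\alpha^2\gamma_l^2\,\frac dm=\frac{Cd}{m\,\xi'(\gamma_l)^2}\le\frac{C'd}{m\,\gamma_l^{2(s-1)}},$$
with constants depending only on $\sigma$ and $\nu$. Averaging over $l$ and applying (10) completes the proof. ∎

## References

L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, and L. Stephan. Online learning and information exponents: On the importance of batch size, and time/complexity tradeoffs. arXiv:2406.02157, 2024.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22, 2021.

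E. Boursier and N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

K. Chua, Q. Lei, and J. D. Lee. How fine-tuning allows for effective meta-learning. *NeurIPS*, 2021.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

L. Collins, A. Mokhtari, and S. Shakkottai. How does the task landscape affect MAML performance? arXiv:2010.14672, 2020.

L. Collins, A. Mokhtari, S. Oh, and S. Shakkottai. MAML and ANIL provably learn representations. *ICML*, 2022.

L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.

A. Damian, J. D. Lee, and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.

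Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, and L. Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270, 2023.

Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. *ICML*, 2024.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

T. Jones-McCormick, A. Jagannath, and S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849, 2025.

K. Oko, Y. Song, T. Suzuki, and D. Wu. Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations. *COLT*, 2024.

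A. Raghu, M. Raghu, S. Bengio, and O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*, 2020.

Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. *ICML*, 2020.

Y. Tian, Y. Wang, D. Krishnan, J. B. Tenenbaum, and P. Isola. Rethinking few-shot image classification: A good embedding is all you need? *ECCV*, 2020.
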